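\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{co}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Property}
\newtheorem{pro}{Proposition}
\newcommand{\Pc}{{\rm P}_{\rm c}^{*}}
\newcommand{\E}{{\rm E}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Limits of the Exponential Strong Converse for State Dependent
Channels With Partial State Information at the Sender}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oohama proved that the correct probability of decoding vanishes
exponentially above the capacity of a finite memoryless channel whose
i.i.d.\ state is fully known to the sender. We let the sender see,
noncausally, only a stationary finite-valued observation of the state.
We give an example with i.i.d.\ states in which the sender lacks one bit
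per block and the optimal correct probability tends to $1/2$ at all
rates strictly between the capacity and twice the capacity. In other
examples it vanishes as $\exp\{-\Theta(n^{1/3})\}$, or arbitrarily
slowly. For ergodic processes with exponential rates for frequencies and
entropy, we prove that exponential decay begins exactly at the capacity
with a helper of vanishing rate who does not know the message. When the
state and the observation are functions of a finite irreducible Markov
chain, we prove that the optimal correct probability converges, at all
but finitely many rates, to a multiple of $1/d$, where the integer $d$
does not depend on the channel.
\end{abstract}

\section{Introduction}

The Gel'fand--Pinsker channel is a memoryless channel governed by a
random state sequence which the sender learns before transmission. For
finite alphabets and i.i.d.\ states, its capacity was found in
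\cite{gp} and the strong converse in \cite{tn}. Oohama \cite{oohama}
showed that above the capacity the correct probability of decoding
decays exponentially.

We ask how far the hypothesis of full state information in this theorem
can be weakened. A memoryless noisy observation of an i.i.d.\ state
changes nothing, since the observation can be taken as the state. We
allow any finite-valued observation that is jointly stationary and
ergodic with the state, and obtain three results.

First, the theorem can fail even though the state and the observation
are each i.i.d. One missing bit per block can destroy the strong
converse. The strong converse can also hold with stretched exponential
or arbitrarily slow decay (Theorem~\ref{th:ex}).

Second, we find the rate at which exponential decay does begin, for
every process with exponential rates for frequencies and entropy. This
class includes all finitary codings of finite-valued i.i.d.\ sequences.
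The threshold is the capacity when a helper, who does not know the
message, describes the state to the sender at vanishing rate
(Theorem~\ref{th:main}).

Third, when the state and the observation are functions of a finite
irreducible Markov chain, the limit of the optimal correct probability
is a staircase with values in $\{0,1/d,\ldots,1\}$. Beyond its last step
the decay is exponential. The integer $d$ depends only on the chain and
the observation (Theorem~\ref{th:markov}).

The proofs turn an unreliable code into a reliable one for a slightly
better informed sender. We condition on correct decoding, as in
\cite{ge,tw}. We then permute blocks to restore the true state law, an
idea related to Ahlswede's covering lemma \cite{ahl80}. Finally we
remove the dependence of the code on the unobserved randomness by
Marton's transportation inequality \cite{marton}. For general processes
this step rests on Austin's weak Pinsker theorem \cite{austin}. For
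Markov chains we use coupling from the past \cite{pw} to construct $d$
hidden phases. They are relatives of Blackwell's decomposition of
nonhomogeneous chains \cite{blackwell} and of the transition classes of
\cite{aq}.

Tan \cite{tan} gave an information spectrum formula for the capacity
with general states, which covers partial state information. Tomamichel
and Tan \cite{tt} characterized the strong converse when a general state
is known at both ends. Failure of the strong converse for mixtures of
channels is classical \cite{ahl68,han}, and in our first example such a
mixture arises after conditioning on the observation. The closest
precedent of Theorem~\ref{th:main} is due to Kosut and Kliewer
\cite{kk}. They showed for memoryless networks that the exponential
strong converse is equivalent to the uselessness of an extra link of
vanishing rate. Their link has access to the messages, whereas our
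helper sees only the state process. Our second example is built on a
random walk in a random scenery \cite{kalikow}, for which the speed
$n^{1/3}$ is familiar \cite{dv,ac}.

\section{Coding Problem With Partial State Information}

State, observation, input and output alphabets are finite, and
logarithms are natural. Let $Z=\{Z_t\}_{t\in\ZZ}$ be a stationary
ergodic process on a finite set ${\cal Z}$, with entropy rate $h(Z)$.
The state $S_t$ and the observation $V_t$ are fixed functions of $Z_t$.
One may always take $Z_t=(S_t,V_t)$. We write $V$ for the two-sided
sequence and $V^n$ for $(V_1,\ldots,V_n)$. The channel law is
$\prod_{t=1}^nW(y_t|x_t,s_t)$, and we also write $W(y|x,z)$.

The message $K_n$ is uniform on ${\cal K}_n$ and independent of $Z$. A
stochastic encoder produces $X^n$ from $(K_n,V^n)$, and a decoder
$\psi^{(n)}$ maps $Y^n$ into ${\cal K}_n$. For $R\geq0$, let $\Pc(n,R)$
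be the supremum of $\Pr\{\psi^{(n)}(Y^n)=K_n\}$ over codes with
$|{\cal K}_n|\geq e^{nR}$. This probability is affine in the encoder, so
deterministic encoders give the same supremum. Set
\[
C:=\sup\{R:\Pc(n,R)\to1\},\qquad
G(R):=\liminf_{n\to\infty}-\frac1n\log\Pc(n,R).
\]
The {\it strong converse} holds if $\Pc(n,R)\to0$ for all $R>C$. The
{\it exponential strong converse} holds if $G(R)>0$ for all $R>C$. Our
starting point is the following result.

\begin{Th}[Oohama \cite{oohama}]\label{th:oohama}
If $S$ is i.i.d.\ and $V=S$, then $\Pc(n,R)\leq4e^{-n\underline G(R)}$
for an explicit function $\underline G$ which is positive for $R>C$.
\end{Th}

Exponential bounds for states with memory require a hypothesis on rare
events. We say that $Z$ has {\it exponential rates} if, for every $k$
and $\varepsilon>0$, both of the following events have probability
exponentially small in $n$:
\begin{itemize}
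\item the empirical distribution of the overlapping $k$-blocks of $Z^n$
is at variational distance more than $\varepsilon$ from $p_{Z^k}$;
\item $|-\frac1n\log p_{Z^n}(Z^n)-h(Z)|>\varepsilon$.
\end{itemize}
For every ergodic process these probabilities tend to zero. Irreducible
Markov chains have exponential rates. So do {\it finitary codings} of
finite-valued i.i.d.\ sequences \cite{ms}, that is, shift-commuting
functions in which each output letter is almost surely determined by a
finite, random window of the input.

\section{Main Results}

Suppose that a helper computes a function of $Z^n$ with at most
$e^{n\eta}$ values and gives it to the sender in addition to $V^n$. Let
$C(\eta)$ be the resulting capacity, and set
\[
C^+:=\lim_{\eta\downarrow0}C(\eta)\geq C.
\]

\begin{Th}\label{th:main}
For every stationary ergodic $Z$ and every $W$, the following hold.
\begin{itemize}
\item[a)] If $R<C^+$, then $G(R)=0$.
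\item[b)] If $R>C^+$, then $\Pc(n,R)\to0$.
\item[c)] If $R>C^+$ and $Z$ has exponential rates, then $G(R)>0$.
\end{itemize}
\end{Th}

\begin{co}
If $Z$ has exponential rates, the exponential strong converse holds if
and only if $C^+=C$.
\end{co}

When $V=S=Z$ the helper is useless. Thus the qualitative conclusion of
Theorem~\ref{th:oohama} extends to all fully known ergodic states with
exponential rates.

To describe the Markov case we need a definition. Let $F$ be a
finite-valued stationary ergodic process, jointly stationary with $Z$,
such that $V_t$ is a function of $F_t$. We call $Z$ {\it $F$-driven} if
$(F,Z)$ has the law of $(F,\Phi(F,\xi))$, where $\xi$ is an i.i.d.\
sequence on a standard Borel space, independent of $F$, and $\Phi$ is
measurable and commutes with the shift.

\begin{pr}\label{pr:phase}
Let $Z$ be an irreducible Markov chain. There is an integer $d\geq1$
such that $V$ almost surely determines, in a shift-commuting way, an
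unordered family of $d$ sequences $\theta=\{\theta_t\}_{t\in\ZZ}$ of
subsets of ${\cal Z}$, called {\it phases}, with these properties.
\begin{itemize}
\item[a)] For each $t$, the $d$ sets $\theta_t$ are nonempty and
disjoint, and consist of letters whose observation is $V_t$.
\item[b)] One phase $\Theta$ satisfies $Z_t\in\Theta_t$ for all $t$.
Given $V$, it is uniform among the $d$ phases.
\item[c)] $Z$ is $(V,\Theta)$-driven.
\end{itemize}
\end{pr}

We prove Property~\ref{pr:phase} in Appendix~A. For $j=1,\ldots,d$, set
\[
C_j:=\sup\Bigl\{R:\liminf_{n\to\infty}\Pc(n,R)\geq j/d\Bigr\},
\]
so that $C=C_d\leq\cdots\leq C_1$.

\begin{Th}\label{th:markov}
Let $Z$ be an irreducible Markov chain. Parts a)--c) hold for every $W$.
\begin{itemize}
\item[a)] If $1\leq j<d$ and $C_{j+1}<R<C_j$, then $\Pc(n,R)\to j/d$.
\item[b)] $C_1=C^+$, and $G(R)>0$ for $R>C_1$. Every rate below $C_1$
is reliably achievable if the sender is also told one letter of $Z^n$,
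at a suitable fixed position.
\item[c)] $C^+\leq dC$. In particular, the exponential strong converse
holds if $d=1$.
\item[d)] If $d\geq2$ and $S=Z$, the strong converse fails for some $W$.
\end{itemize}
\end{Th}

In the Markov case, therefore, the strong converse is exponential
whenever it holds.

Our examples all use one channel. Fix $d\geq2$ and let $S_t=(A_t,B_t)$
be i.i.d.\ and uniform on $\{-1,+1\}\times\ZZ_d$. An input consists of a
{\it guess} $b\in\ZZ_d$ and a bit $c$. The output is $(A_t,c)$ if
$b=B_t$. Otherwise it is $A_t$ together with an independent fair bit.
With full state information the capacity is $\log2$. We take $Z=(S,V)$.

\begin{Th}\label{th:ex}
For this state and channel there are observations $V$ with the following
properties. Each is a finitary coding of $S$, is itself i.i.d., and has
$C=(\log2)/d$ and $C^+=\log2$.
\begin{itemize}
\item[a)] For $V_t=(A_t,B_t-B_{t-1})$, $1\leq j<d$ and
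$1/(j+1)<\rho<1/j$, we have $\Pc(n,\rho\log2)\to j/d$.
\item[b)] For $d=2$ there is a $V$ such that, for each
$1/2<\rho\leq1$, there are $c_1,c_2>0$ with
\[
e^{-c_1n^{1/3}}\leq\Pc(n,\rho\log2)\leq e^{-c_2n^{1/3}}
\quad\mbox{for all large }n.
\]
\item[c)] For $d=2$ and any sequence $\varepsilon_n\to0$, there is a $V$
for which the strong converse holds, but
$\Pc(n,\log2)\geq\varepsilon_n$ for all large $n$.
\end{itemize}
\end{Th}

In part a), $Z$ is an irreducible Markov chain whose phases are the $d$
translates of $B$. Hence all the steps in Theorem~\ref{th:markov} can
occur, and the factor $d$ in its part c) is sharp. For $d=2$, the block
$V^n$ determines $S^n$ up to one bit.

\section{Proofs of the Main Results}

We first collect three known tools. Hamming distance is denoted by $\dH$
and binary entropy by $h_{\rm b}$.

\begin{lm}\label{lm:tools}
\begin{itemize}
\item[a)] (Marton \cite{marton}) Let $\nu$ be a product law on $m$
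standard Borel coordinates. Any law $\mu$ has a coupling with $\nu$
under which $\E\,\dH\leq\sqrt{mD(\mu\|\nu)/2}$.
\item[b)] (Fano's inequality, letter by letter) If $Y,Y'$ are strings of
length $m$ over at most $c$ letters and $\E\,\dH(Y,Y')\leq m\tau$, then
$H(Y|Y')\leq mg(\tau)$, where
$g(\tau):=h_{\rm b}(\min\{\tau,1/2\})+\tau\log c$.
\item[c)] (Li and Anantharam \cite[Theorem 2]{la}) Consider one use of a
channel $p_{Y|XF}$ with state $F$ known to the sender. For any $p_{U|F}$
and any function $X=x(U,F)$, there is a code with $M$ messages whose
correct probability is at least
$\E[(1+Mp(U|F)/p(U|Y))^{-1}]$.
\end{itemize}
\end{lm}

We use part b) with $c=|{\cal Y}|+|{\cal Z}|+1$.

Theorem~\ref{th:markov} requires several receivers. Let
$W_1,\ldots,W_j$ be memoryless channels from ${\cal X}\times{\cal Z}$ to
${\cal Y}$, with a common input and state and with independent noises.
Call $R>0$ {\it weakly achievable} if, for infinitely many $n$, there is
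a code with a deterministic encoder $\varphi^{(n)}(K_n,V^n)$ and
$|{\cal K}_n|\geq e^{nR}$, such that the probability $p_n$ that
$\psi^{(n)}$ recovers $K_n$ from every one of the $j$ outputs satisfies
one of the following:
\begin{itemize}
\item[(i)] $\inf_np_n>0$;
\item[(ii)] $\log p_n=o(n)$, and $Z$ has exponential rates.
\end{itemize}

\begin{lm}\label{lm:cond}
For such codes there are random pairs $(K_n',Z'^n)$ on
${\cal K}_n\times{\cal Z}^n$ with the following properties. For each
$k$, the expected empirical distribution of the overlapping $k$-blocks
of $Z'^n$ tends to $p_{Z^k}$. Moreover,
\begin{align}
H(K_n',Z'^n)&\geq\log|{\cal K}_n|+nh(Z)-o(n),\label{eq:v1}\\
H(K_n'|Y_i'^n)&=o(n),\qquad i=1,\ldots,j,\label{eq:v2}
\end{align}
where $V'^n$ is the observation of $Z'^n$, and $Y_i'^n$ is the output of
$W_i$ with input $\varphi^{(n)}(K_n',V'^n)$ and state $Z'^n$.
\end{lm}

{\it Proof:} Let $P$ be the joint law of the message, $Z^n$ and the
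outputs. Let $Q$ be $P$ conditioned on success at all $j$ receivers, and
draw $(K_n',Z'^n)$ from $Q$. Then $Q\leq P/p_n$ and
$D(Q\|P)=-\log p_n=o(n)$.

Under (i) or (ii), the two events in the definition of exponential rates
have $Q$-probability tending to zero. This gives the claim on
$k$-blocks, and also $\E[-\log p_{Z^n}(Z'^n)]\geq nh(Z)-o(n)$. Now
(\ref{eq:v1}) follows from
\[
\log|{\cal K}_n|+\E[-\log p_{Z^n}(Z'^n)]-H(K_n',Z'^n)
=D(Q_{K_nZ^n}\|P_{K_nZ^n})=o(n).
\]
By the chain rule, the $Q$-law of the $i$th output given the message and
state has average divergence $o(n)$ from the product law given by $W_i$.
By Lemma~\ref{lm:tools} a), this output can be coupled with $Y_i'^n$ at
expected distance $o(n)$. It determines the message, so
Lemma~\ref{lm:tools} b) gives (\ref{eq:v2}). \done

Both general theorems rest on the next proposition.

\begin{pro}\label{pro:main}
Suppose that $Z$ is $F$-driven and that $R$ is weakly achievable. For
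every $0\leq R'<R$ there are codes of every length $n$ and of rate at
least $R'$, with encoders that see $F^n$, whose error probability tends
to zero on each of $W_1,\ldots,W_j$. The decoder is the same for all $j$
channels.
\end{pro}

{\it Proof:} Write $Z=\Phi(F,\xi)$. Fix $0<\delta<R/6$ and choose
$\lambda>0$ with $g(2\lambda)<\delta^2/2$. By martingale convergence
there are $r$ and a function $\Phi_r$ such that
\begin{equation}
\Pr\{Z_t\neq\Phi_r(F_{t-r}^{t+r},\xi_{t-r}^{t+r})\}\leq\lambda.
\label{eq:window}
\end{equation}
We use three further parameters: a block length $k$, a length $n$ from
Lemma~\ref{lm:cond}, and a multiple $L$ of $k^2$. Append fewer than $k$
fixed letters to the state and input strings of Lemma~\ref{lm:cond}, so
that their length $\tilde n$ is $1$ modulo $k$. Set $m:=\tilde nL$ and
$N:=m/k$. In this proof, $o(m)$ denotes a quantity $a$ with
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\limsup_{L\to\infty}|a|/m=0.
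\]
Note that $r$ is fixed before these limits are taken.

{\it 1) Two strings with nearly the same block type.}
Concatenate $L$ independent copies of the variables of
Lemma~\ref{lm:cond}, independently of $(F,\xi)$. We obtain a message
$K\in{\cal K}_n^L$ and strings $Z',V',X',Y_i'$ of length $m$. Cut them
into $N$ blocks of length $k$, and let $\tau'$ be the empirical
distribution of the blocks of $Z'$.

Divide the copies into consecutive groups of $k$. The groups are i.i.d.
Since $\tilde n\equiv1\pmod k$, each of the positions
$1,\ldots,\tilde n$ starts a block in exactly one copy of a group. As
$L\to\infty$, therefore, $\tau'$ converges to a law within $O(k/n)$ of
the expected overlapping $k$-block distribution of $Z'^n$.

For the true process, let $I_b$, $1\leq b\leq N$, be the interval of
length $k$ that starts at
\[
r+1+(b-1)k+\lfloor(b-1)k/N\rfloor.
\]
These intervals are disjoint, and their $r$-neighborhoods lie in
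$[1,m']$, where $m':=m+k+2r$. Let $\bar Z:=(Z_{I_1},\ldots,Z_{I_N})$,
with empirical block distribution $\tau$. The intervals form $k$ runs of
$N/k$ adjacent blocks, one run for each offset modulo $k$. Apply the
mean ergodic theorem for the $k$th power of the shift to each run. The
$k$ limits are successive shifts of one another, so their average is
shift-invariant and hence equals $p_{Z^k}$. Thus $\tau\to p_{Z^k}$ in
probability as $L\to\infty$. With $\|\cdot\|$ denoting variational
distance, we obtain
\begin{equation}
m\,\E\|\tau-\tau'\|=o(m).\label{eq:types}
\end{equation}

{\it 2) Matching.}
Given all the preceding variables, draw $\pi$ uniformly from those
permutations of the $N$ blocks which minimize the number of blocks in
which $\pi Z'$ and $\bar Z$ differ. The minimum is $N\|\tau-\tau'\|$.
The set of minimizers is invariant under the permutations that fix
$\bar Z$. Its size is therefore at least
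\begin{equation}
\prod_{a\in{\cal Z}^k}(N\tau(a))!\geq N!\,e^{-NH(\tau)}.\label{eq:count}
\end{equation}
Let $\Delta_t:=*$ if $(\pi Z')_t=\bar Z_t$, and let
$\Delta_t:=(\pi Z')_t$ otherwise. By (\ref{eq:types}) and
Lemma~\ref{lm:tools} b), $H(\Delta)=o(m)$. Set
\[
U:=(K,\pi,\Delta),\qquad\Lambda:=L\log|{\cal K}_n|+\log N!.
\]
Then
\begin{align}
H(U|\bar Z)&\stackrel{\rm(a)}{=}H(K,Z')+H(\pi|K,Z',\bar Z)\notag\\
&\stackrel{\rm(b)}{\geq}\Lambda+mh(Z)-N\E H(\tau)-o(m)
\stackrel{\rm(c)}{=}\Lambda-o(m).\label{eq:HU}
\end{align}
Step (a) holds because, given $\bar Z$ and $\pi$, the strings $\Delta$
and $Z'$ determine each other, and because $(K,Z')$ is independent of
$\bar Z$. Step (b) uses (\ref{eq:v1}) and (\ref{eq:count}). Step (c)
uses $H(Z^k)/k\to h(Z)$. Since $H(U)\leq\Lambda+H(\Delta)$, we get
$I(U;\bar Z)=o(m)$.

Put $F^*:=F^{m'}$ and $\xi^*:=\xi^{m'}$. The Markov chain
$U\leftrightarrow\bar Z\leftrightarrow(F,\xi)$ now gives
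\begin{equation}
I(U;\xi^*|F^*)=o(m),\qquad
H(K,\pi|F^*)\geq H(U|\bar Z)-H(\Delta)\geq\Lambda-o(m).\label{eq:soft}
\end{equation}
The string $V'$ is determined by $\pi$, $\Delta$ and the observation of
$\bar Z$. Hence $\bar X:=\pi X'$ is a function of $(U,F^*)$.

{\it 3) Resampling the unobserved randomness.}
Apply Lemma~\ref{lm:tools} a) to the law of $\xi^*$ given $(U,F^*)$.
Since $\xi^*$ is i.i.d.\ and independent of $F^*$, the average
divergence is $I(U;\xi^*|F^*)$. We obtain $\tilde\xi^*$, with the law of
$\xi^*$ and independent of $(U,F^*)$, such that
$\E\,\dH(\xi^*,\tilde\xi^*)=o(m)$. Using fresh randomness, extend
$(F^*,\tilde\xi^*)$ to two-sided sequences $(\tilde F,\tilde\xi)$ with
the law of $(F,\xi)$, and set $\tilde Z:=\Phi(\tilde F,\tilde\xi)$. Then
$(F^*,\tilde Z)$ has the law of $(F^*,Z)$, and
\begin{equation}
U\leftrightarrow F^*\leftrightarrow\tilde Z.\label{eq:markov}
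\end{equation}
By (\ref{eq:window}), the expected number of positions of
$\bigcup_bI_b$ at which $Z$ and $\tilde Z$ differ is at most
\[
2\lambda m+(2r+1)\E\,\dH(\xi^*,\tilde\xi^*)=2\lambda m+o(m).
\]

Let $\tilde Y_i$ be the output of $W_i$ on $\bigcup_bI_b$ with input
$\bar X$ and state $\tilde Z$. Since $W_i$ is memoryless, $\pi Y_i'$ is
its output with input $\bar X$ and state $\pi Z'$. Couple the two
outputs so that they agree wherever the states agree. By
(\ref{eq:types}) their expected distance is at most $2\lambda m+o(m)$.
Using (\ref{eq:v2}), we obtain
\begin{equation}
H(K,\Delta|\pi,\tilde Y_i)
\leq H(\Delta)+H(\pi Y_i'|\tilde Y_i)+H(K|Y_i')
\leq mg(2\lambda)+o(m).\label{eq:dec}
\end{equation}

{\it 4) The code.}
Let $Y$ be one of $\tilde Y_1,\ldots,\tilde Y_j$, selected uniformly and
independently. Replacing $\tilde Y_i$ by $Y$ adds at most $\log j$ to
the bound (\ref{eq:dec}). By (\ref{eq:soft}) and (\ref{eq:dec}), we can
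fix $k$ and then $n$ so that, for all large $L$,
\[
H(K,\Delta|\pi,Y)\leq\delta^2m,\qquad
H(K,\pi|F^*)\geq\Lambda-\delta^2m,\qquad
L\log|{\cal K}_n|\geq m(R-\delta).
\]
Counting and Markov's inequality give, respectively,
\[
\Pr\{p(\pi|Y)<e^{-\delta m}/N!\}\leq e^{-\delta m},\qquad
\Pr\{p(K,\Delta|\pi,Y)<e^{-\delta m}\}\leq\delta.
\]
Let $T:=\Lambda+\log p(K,\pi|F^*)$. We have $\E T\leq\delta^2m$, and
$\E e^{-T}\leq1$ because $(K,\pi)$ has at most $e^\Lambda$ values. Hence
$\E\max\{T,0\}\leq\delta^2m+1$ and
$\Pr\{T>\delta m\}\leq\delta+1/(\delta m)$. Outside these three events,
\[
\log\frac{p(U|Y)}{p(U|F^*)}
\geq\log\frac{p(\pi|Y)\,p(K,\Delta|\pi,Y)}{p(K,\pi|F^*)}
\geq L\log|{\cal K}_n|-3\delta m\geq m(R-4\delta).
\]

By (\ref{eq:markov}), the law of $Y$ given $(U,\bar X,F^*)$ is that of
the actual channel with input $\bar X$ and known state $F^*$, averaged
over $i$. Apply Lemma~\ref{lm:tools} c) with
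$M=\lceil e^{m(R-5\delta)}\rceil$. For large $L$ we get a code of length
$m'$ whose error probability is at most $3\delta$ on this average
channel, and so at most $3j\delta$ on each $W_i$.

The lengths $m'$ have bounded gaps. Leaving a bounded number of letters
unused, we get codes of all large lengths with rate at least $R-6\delta$
and the same error bound. A diagonal argument as $\delta\to0$ finishes
the proof. \done

{\it Proof of Theorem~\ref{th:main}:}
Let $R<C^+$ and $\eta>0$. Take reliable codes of rate $R$ with a helper
of rate $\eta$, and let the sender guess the helper's value uniformly.
This gives $\Pc(n,R)\geq(1-o(1))e^{-n\eta}$. Since $\eta$ is arbitrary,
part a) follows.

For parts b) and c), it suffices to show that every weakly achievable
$R$, with $j=1$, is at most $C^+$. Fix $\eta>0$. Austin's theorem
\cite[Theorem A]{austin} says that any factor of an ergodic system can
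be enlarged, by relative entropy less than $\eta$, so that the system is
generated by the enlarged factor and an i.i.d.\ process independent of
it. Apply this to the factor $V$ of $Z$. The enlarged factor is ergodic
and has finite entropy, so it is generated by a finite-valued process
$F$ \cite{krieger}. We may include $V_t$ in $F_t$. Then $Z$ is
$F$-driven and $h(F)-h(V)<\eta$.

For $R'<R$, Proposition~\ref{pro:main} gives reliable codes whose
encoders see $F^n$. Given $v^n$, at most $e^{n\eta}$ strings $f^n$
satisfy $p(f^n|v^n)\geq e^{-n\eta}$. By the Shannon--McMillan theorem,
$F^n$ is among them with probability tending to one. The helper draws
$F^n$ from its law given $Z^n$ and sends its index in this list. Some
fixed value of the helper's randomness does at least as well as the
average. Hence $R'\leq C(\eta)$, and so $R\leq C^+$. \done

The phases depend on the whole of $V$, while the sender sees only $V^n$.
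The following lemma, proved in Appendix~B, removes this difficulty.

\begin{lm}\label{lm:edge}
Let $Z$ be a stationary Markov chain, $l:=\lfloor\sqrt n\rfloor$ and
$J:=[l+1,n-l]$. Draw $\hat V$ from the law of $V$ given $V^n$, using
fresh randomness. Then the variational distance between the laws of
$(Z_J,V)$ and $(Z_J,\hat V)$ tends to zero.
\end{lm}

A code whose encoder uses all of $V$, and possibly a letter of $Z_J$,
can thus be run on $J$ with $\hat V$ in place of $V$. Its rate and
correct probability change by $o(1)$. In the constructions of the next
proof we therefore let the sender see $V$.

{\it Proof of Theorem~\ref{th:markov}:}
For part a) it suffices to prove that, for $1\leq j\leq d$ and $R>0$,
\begin{equation}
\limsup_{n\to\infty}\Pc(n,R)>\frac{j-1}{d}
\quad\Longrightarrow\quad R\leq C_j.\label{eq:jump}
\end{equation}
Take deterministic codes of rate at least $R$ with correct probability
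at least $(j-1)/d+\varepsilon$ for infinitely many $n$, where
$\varepsilon>0$. Given $(K_n,V)$, let $a_1\geq\cdots\geq a_d$ be the
correct probabilities conditioned on the $d$ possible values of
$\Theta$. Their mean is at most $(j-1)/d+a_j$. Hence
$\E a_j\geq\varepsilon$.

Given $V$, draw uniformly an ordered tuple
$(\Theta^{(1)},\ldots,\Theta^{(j)})$ of distinct phases. Then
$F:=(V,\Theta^{(1)},\ldots,\Theta^{(j)})$ is stationary. With $\Phi$
from Property~\ref{pr:phase} c) and independent noises $\xi^{(i)}$, set
$Z^{(i)}:=\Phi(V,\Theta^{(i)},\xi^{(i)})$. Consider the state
${\bf Z}:=(Z^{(1)},\ldots,Z^{(j)})$ and the channels
$W_i(y|x,{\bf z}):=W(y|x,z^{(i)})$. All $j$ receivers succeed with
probability at least $\E[a_j^j]/d!\geq\varepsilon^j/d!$.

The process $F$ need not be ergodic. However, the conditional
probability given $V$ of any invariant event of $F$ is constant, since
$V$ is ergodic, and it is a multiple of $1/d!$. So $F$ has finitely many
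ergodic components, and $V$ has its original law under each. Under one
of them, all receivers succeed with probability at least
$\varepsilon^j/d!$ for infinitely many $n$. Give $F$ this law. Then
${\bf Z}$ is $F$-driven. It is ergodic, because the product of an
ergodic process and an i.i.d.\ process is ergodic.
Proposition~\ref{pro:main} gives codes of any rate $R'<R$ that are
reliable on each $W_i$.

In the original problem, the sender draws $F$ from this component given
$V$ and uses these codes. Given $F$, the $j$ disjoint events
$\{\Theta=\Theta^{(i)}\}$ each have probability $1/d$. Conditioned on
the $i$th of them, $(F,Z)$ has the law of $(F,Z^{(i)})$. The correct
probability is therefore at least $j/d-o(1)$, which proves
(\ref{eq:jump}).

For part b), let $0<R<C^+$. By Theorem~\ref{th:main} a), $R$ is weakly
achievable. Proposition~\ref{pro:main} with $F=(V,\Theta)$ shows that
all smaller rates are reliably achievable when $\Theta$ is known. A
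uniform guess of $\Theta$ is right with probability $1/d$, independently
of $Z$, so $C_1\geq C^+$. Theorem~\ref{th:main} gives $C_1\leq C^+$ and
the positivity of $G$ above $C^+$. Finally, $V$ and any one letter $Z_t$
determine $\Theta$.

For part c), take codes of length $n$ and rate $0<R<C^+$ for a known
phase, with $M$ messages and error probability $\varepsilon_n\to0$.
Assign to each of $\lfloor M/n\rfloor$ new messages an independent
uniform old message. The sender orders the phases uniformly at random
and transmits the assigned message $d$ times, once for each phase. The
receiver decodes each of the $d$ segments and looks for a new message
assigned to one of the results. The index of the segment that uses
$\Theta$ is independent of $Z$. So the error probability, averaged over
assignments, is at most $\varepsilon_n+d/n$. Hence $C\geq R/d$.

For part d), let $q_0$ and $q_1$ be the laws of $Z_0$ given $V$ and
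given $(V,\Theta)$. They differ, since $q_0(\Theta_0)=1/d$ and
$q_1(\Theta_0)=1$. For a probability vector $a$ on ${\cal Z}$, set
$u(a,z):=1-\frac12\|a-{\bf e}_z\|_2^2\in[0,1]$, where ${\bf e}_z$ is the
point mass at $z$. Let $\beta_0$ and $\beta_1$ be the largest values of
$\E u(a,Z_0)$ when $a$ is a function of $V$ and of $(V,\Theta)$,
respectively. Then $\beta_1-\beta_0=\frac12\E\|q_1-q_0\|_2^2>0$.
Restrict $a$ to a finite set so fine that the corresponding values still
satisfy $\beta_1>\beta_0$.

Let the input be $(a,c)$ with $c\in\{1,\ldots,M\}$. The output is $c$
with probability $u(a,z)$ and an erasure otherwise. Every code has
$H(Y_t)\leq\log2+\beta_0\log M$, so $C\leq\log2+\beta_0\log M$ by Fano's
inequality. If the sender knows $\Theta$ and chooses $a_t$ by the
optimal stationary rule, the unerased fraction tends to $\beta_1$. A
random code in the letters $c_t$ then achieves every rate below
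$\beta_1\log M$. Guessing $\Theta$ gives $C_1\geq\beta_1\log M$, which
exceeds $C$ for large $M$. \done

{\it Proof of Theorem~\ref{th:ex}:}
Consider a deterministic code of rate at least $\rho\log2$, and let
$N_n$ be the number of right guesses. Given $(K_n,Z^n)$, each string of
output bits has probability at most $2^{N_n-n}$. For fixed $A^n$, the
decoder partitions these $2^n$ strings among the messages. Hence, for
every $\gamma$,
\begin{equation}
\Pr\{\psi^{(n)}(Y^n)=K_n\}\leq\Pr\{N_n>\gamma n\}+2^{-(\rho-\gamma)n}.
\label{eq:guess}
\end{equation}
With $\gamma=1$ this gives $G(R)>0$ for $R>\log2$. In each example we
show that $\Pc$ is not exponentially small below $\log2$. Then
$C^+=\log2$ by Theorem~\ref{th:main}.

In part a), given $(K_n,V^n)$, the string $B^n$ is uniform on the $d$
translates of one string. The corresponding $d$ values of $N_n$ add up
to $n$. If $1/(j+1)<\gamma<\rho$, at most $j$ of them exceed $\gamma n$.
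So (\ref{eq:guess}) gives $\limsup\Pc\leq j/d$.

Conversely, let $j\leq d$ and $\rho<1/j$. Choose $\lceil2^{\rho n}\rceil$
distinct binary codewords of length $\lfloor n/j\rfloor$. Send the
codeword $j$ times, guessing a different translate each time. With
probability $j/d$ one segment is noiseless. The others then carry
uniform strings, which are codewords with vanishing probability. Hence
$\liminf\Pc\geq j/d$. This proves part a), including $C=(\log2)/d$.

For parts b) and c), we define from $A$ a walk $w_t$ in an abelian
group, with stationary increments and $w_0=0$. Call its level sets
{\it classes}. Let $t^-$ be the last time before $t$ in the class of
$t$, and set
\[
V_t:=(A_t,B_t-B_{t^-}).
\]
This process is i.i.d., since $B_t$ is independent of $A$ and of the
earlier $B$'s. Let $\Gamma_n$ be the number of classes meeting $[1,n]$,
and let $M_n$ be the size of the largest intersection. We will verify
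the following facts for each walk.
\begin{itemize}
\item $t^-$ is finite and is determined by a finite window of $A$.
\item $\Gamma_n/n\to0$ and $M_n/n\to0$ in probability.
\item There is a finite stopping time $\sigma\geq1$ of $A_1,A_2,\ldots$
such that $A^n$ determines the partition of $[\sigma,n]$ into classes.
\end{itemize}

We first draw their consequences. Given $(K_n,A,V^n)$, the string $B^n$
is known up to one independent fair bit per class. Thus $N_n$ has mean
$n/2$ and is a sum of independent terms, each bounded by the size of its
class in $[1,n]$. The squares of these sizes sum to at most $nM_n$. By
Hoeffding's inequality,
\begin{equation}
\Pr\{|N_n-n/2|>\varepsilon n\mid K_n,A,V^n\}
\leq2e^{-2\varepsilon^2n/M_n}.\label{eq:hoeff}
\end{equation}
Together with (\ref{eq:guess}), this gives $\Pc\to0$ for $\rho>1/2$.

Let the sender guess $0$ at the first time of each class in
$[\sigma,n]$, and continue within the class using the observed
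differences. The right guesses in $[\sigma,n]$ then form a union of
classes. For $\rho<\gamma<1/2$, by (\ref{eq:hoeff}), this union has at
least $\gamma n$ elements with probability tending to one. Use a random
binary code. The receiver knows $A^n$ and looks for a codeword that
agrees with the output on some union of classes in $[\sigma,n]$ of size
at least $\gamma n$. A wrong codeword passes with probability at most
$2^{\Gamma_n-\gamma n}$. Hence $C=(\log2)/2$. With the same guesses and
uncoded bits we also get
\begin{equation}
\Pc(n,\log2)\geq\E[{\bf 1}\{\sigma=1\}2^{-\Gamma_n}].\label{eq:low}
\end{equation}

For part b), take $w_t-w_{t-1}=A_t$ in $\ZZ$ and $\sigma=1$. The walk is
recurrent and $\E\Gamma_n=O(\sqrt n)$. Its return time has Laplace
transform $1-\sqrt{1-e^{-2s}}\leq e^{-\sqrt s}$ for $0<s\leq1/2$. So the
probability of at least $n^{2/3}$ returns within $n$ steps is at most
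$\exp\{sn-n^{2/3}\sqrt s\}$. Taking $s=n^{-2/3}/4$ and a union bound
over the starting time,
\[
\Pr\{M_n>n^{2/3}+1\}\leq ne^{-n^{1/3}/4}.
\]
This verifies the remaining fact. With (\ref{eq:guess}) and
(\ref{eq:hoeff}) it also gives the upper bound in part b).

For the lower bound put $u:=\lceil n^{1/3}\rceil$. The function
$\cos(\pi x/(2u))$ is an eigenfunction of the walk killed at $\pm u$,
with eigenvalue $\cos(\pi/(2u))$. The walk therefore stays in $(-u,u)$
for $n$ steps with probability at least $\cos^n(\pi/(2u))$. By
(\ref{eq:low}),
\[
\Pc(n,\log2)\geq2^{-2u}\cos^n(\pi/(2u))=e^{-O(n^{1/3})}.
\]

For part c), choose integers $m_1<m_2<\cdots$ with $m_i\geq2i$, so large
that $\varepsilon_n\leq2^{-2^i-2}$ for all $n>2^{m_i-2}$. Let $w_t$ take
values in $\bigoplus_{i\geq1}\ZZ_2$. Its $i$th coordinate flips at time
$t$ when the run of $+1$'s in $A$ ending at $t$ has length exactly
$m_i$. Let $\sigma$ be the first $t\geq1$ with $A_t=-1$.

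At a given time, a coordinate beyond the $i$th flips with probability at
most $2^{-m_{i+1}}$. Hence, for every $i$,
\[
\E\Gamma_n\leq2^i(1+n2^{-m_{i+1}})\leq2^i+n2^{-i},
\]
and so $\E\Gamma_n=o(n)$. Times without a predecessor lie in distinct
classes. By stationarity, $n\Pr\{0^-\mbox{ does not exist}\}\leq
\E\Gamma_n$, so $t^-$ exists almost surely. It is determined by a finite
window, because each increment of $w$ is.

The first $i$ coordinates of $w_t$, together with the current run length
capped at $m_i+1$, form a finite Markov chain. It is irreducible: for
$l\leq i$, a run of length $m_l$ flips exactly the first $l$
coordinates, and these flips generate $\ZZ_2^i$. Its transitions commute
with translations of $\ZZ_2^i$, so each point of $\ZZ_2^i$ has limiting
frequency $2^{-i}$. Thus $\limsup M_n/n\leq2^{-i}$ almost surely for
every $i$. All three facts are verified, and the strong converse holds.

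Finally, let $2^{m_i-2}<n\leq2^{m_{i+1}-2}$. With probability at least
$1/2-n2^{-m_{i+1}}\geq1/4$, we have $\sigma=1$ and no coordinate beyond
the $i$th flips in $[1,n]$. On this event $\Gamma_n\leq2^i$. By
(\ref{eq:low}), $\Pc(n,\log2)\geq2^{-2^i-2}\geq\varepsilon_n$. \done

\section{Conclusions}

The hypothesis of full state information in Oohama's theorem cannot in
general be relaxed even by one bit per block. For ergodic processes with
exponential rates, the threshold of exponential decay is $C^+$. For
finite irreducible Markov chains, the limiting correct probability below
this threshold is a staircase with at most $d$ steps. Unlike
\cite{oohama}, our argument gives no explicit value of the exponent, and
the rates $C^+$ and $C_j$ are described operationally. For general
ergodic processes we have not determined where in $[C,C^+]$ the correct
probability starts to vanish.

\section*{Appendix}

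\subsection*{A. Proof of Property~\ref{pr:phase}}

Given $Z_t$, the past and future of $Z$ are independent. This remains
true after conditioning each on its observations. Hence, given $V$, the
process $Z$ is a nonhomogeneous Markov chain. Let $\mu_t$ be its law at
time $t$, let $\Sigma_t$ be the support of $\mu_t$, and let $P_t$ be its
kernel from $\Sigma_t$ to $\Sigma_{t+1}$. These are shift-commuting
functions of $V$.

For $\xi_t\in[0,1]^{\cal Z}$, define $f_t:\Sigma_t\to\Sigma_{t+1}$ by
letting $f_t(z)$ be the $\xi_t(z)$-quantile of $P_t(z,\cdot)$, in a
fixed order on ${\cal Z}$. Given $Z$, draw the $\xi_t$ independently and
uniformly, subject to $f_t(Z_t)=Z_{t+1}$. By the conditional Markov
property, $\xi_t,\xi_{t+1},\ldots$ are i.i.d.\ uniform and independent
of $(V,Z_{-\infty}^t,\xi_{-\infty}^{t-1})$. In particular, $(V,\xi)$ is
ergodic.

For $s<t$, let $n(s,t):=|f_{t-1}\circ\cdots\circ f_s(\Sigma_s)|$. This
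number cannot increase when $[s,t]$ is enlarged. Let $d$ be the least
value that any $n(s,t)$ takes with positive probability. By ergodicity,
every half-line almost surely contains an interval attaining $d$. Hence
$n(s,t)=d$ eventually, both as $s\to-\infty$ and as $t\to\infty$. So
\[
{\cal R}_t:=\bigcap_{s<t}f_{t-1}\circ\cdots\circ f_s(\Sigma_s)
\]
has $d$ points and contains $Z_t$, and $f_t$ maps it bijectively onto
${\cal R}_{t+1}$.

Fix a typical $V$ and a value $\{z_1,\ldots,z_d\}$ of ${\cal R}_0$ with
positive conditional probability. Given $V$, the set ${\cal R}_0$ is
independent of $\xi_0,\xi_1,\ldots$. So the trajectories of
$z_1,\ldots,z_d$ under $f_0,f_1,\ldots$ almost surely never meet. Let
${\cal A}_i(t)$ be the set of points reachable at time $t$ from $z_i$
with positive probability. Two trajectories move independently until
they meet, so these $d$ sets are disjoint.

Since $n(0,t)=d$ eventually, $Z$ merges with one of the $d$
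trajectories. Hence $\mu_t(\bigcup_i{\cal A}_i(t))\to1$. The sequence
$\min_{z\in\Sigma_t}\mu_t(z)$ is positive and stationary, so it almost
surely does not tend to zero. Therefore
$\bigcup_i{\cal A}_i(t)=\Sigma_t$ for some $t$. The same holds at all
later times, since each point of $\Sigma_{t+1}$ is reachable from
$\Sigma_t$.

Call two points of $\Sigma_t$ {\it linked} if they can reach a common
point at the same later time. This relation is determined by $V$. For
large $t$, points in different sets ${\cal A}_i(t)$ are not linked.
Points in the same set are linked, because the $d$ sets have disjoint
images and $n(t,u)=d$ for large $u$. Consequently the following
statement holds for all large $t$: linkage is an equivalence relation
with $d$ classes at times $t$ and $t+1$, and $P_t$ carries each class
into one class, inducing a bijection of classes. The probability of this
statement does not depend on $t$, so it is one.

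Following these bijections in both directions defines the $d$ phases,
which satisfy part a). The chain $Z$ follows one of them, $\Theta$. The
number $\mu_t(\Theta_t)$ does not depend on $t$. It is thus an invariant
function of $Z$, and so it is constant. Every phase has positive
conditional probability, so each has probability $1/d$. This proves
part b).

For every $t$, the pair $(V,\Theta)$ is a function of $(V,Z_t)$ and is
therefore independent of $\xi_t,\xi_{t+1},\ldots$. Letting
$t\to-\infty$, it is independent of $\xi$. The set ${\cal R}_t$ has $d$
points and, being an image of some $\Sigma_s$, meets each class. Hence
$Z_t$ is the only point of ${\cal R}_t\cap\Theta_t$. This expresses $Z$
as a shift-commuting function of $(V,\Theta,\xi)$ and proves part c).
\done

\subsection*{B. Proof of Lemma~\ref{lm:edge}}

The divergence between the two laws is $I(Z_J;V|V^n)$. We have
\begin{align*}
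I(Z_J;V|V^n)
&=I(Z_J;V_{-\infty}^0|V_1^n)+I(Z_J;V_{n+1}^\infty|V_{-\infty}^n)\\
&\stackrel{\rm(a)}{\leq}
I(Z_{l+1}^\infty;V_{-\infty}^0|V_1^l)
+I(Z_{-\infty}^{n-l};V_{n+1}^\infty|V_{n-l+1}^n)\\
&\stackrel{\rm(b)}{=}
H(Z_0|V_{-l}^{-1})-H(Z_0|V_{-\infty}^{-1})
+H(Z_0|V_1^l)-H(Z_0|V_1^\infty).
\end{align*}
Step (a) uses the chain rule and the fact that $V_t$ is a function of
$Z_t$. Step (b) uses the Markov property, which reduces the two
half-lines of $Z$ to $Z_{l+1}$ and $Z_{n-l}$, and then stationarity. The
last line tends to zero as $l\to\infty$ by martingale convergence.
Pinsker's inequality gives the lemma. \done

\end{document}
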